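# Karcher means of unilevel block Toeplitz matrices with power-type singularities: finitely many outliers, measured by curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F_1,\dots,F_k$ be positive definite matrix-valued symbols of one variable with finitely many zeros or integrable poles of power type. This class contains every positive semidefinite trigonometric polynomial whose determinant is not identically zero. Let $g$ be the pointwise Karcher mean of the symbols, and let $G_n$ be the Karcher mean of the block Toeplitz matrices $T_n(F_i)$. We prove that all eigenvalues of $T_n(g)^{-1}G_n$ are at least one, and that all but an explicit number $r$ of them are bounded independently of $n$. The product of the $r$ largest is $n^{\Delta+o(1)}$, where $\Delta\ge0$ measures the curvature of the positive definite cone seen by $I,F_1,\dots,F_k$ near the singularities. For scalar symbols $r=0$. For two inputs the product has exact order $n^\Delta$, so the two sequences are spectrally equivalent if and only if $\Delta=0$. Examples show that $\Delta>0$ occurs for banded matrices, that the $o(1)$ is needed for four inputs, and that the number of outliers can be unbounded for two levels.

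## 1. Introduction

The Karcher mean $\mathcal G$ of Hermitian positive definite (HPD) Toeplitz matrices is in general not Toeplitz. Put
$$G_n=\mathcal G\big(T_n(F_1),\dots,T_n(F_k)\big),\qquad g(\theta)=\mathcal G\big(F_1(\theta),\dots,F_k(\theta)\big).$$
Ferri, Loi, Serra-Capizzano and Tento [8] proved that $\{G_n\}_n$ is a generalized locally Toeplitz (GLT) sequence with symbol $g$. Thus $G_n-T_n(g)$ is clustered at zero, and they propose $T_n(g)$ as a starting point for computing $G_n$.

This closeness is additive, and it ignores $o(n)$ directions. When the symbols vanish, those directions determine the conditioning. We therefore ask whether the closeness is also multiplicative:
$$T_n(g)\preceq G_n\preceq C\,T_n(g)\quad\text{with } C \text{ independent of } n\,? \tag{1}$$

We answer this for one-level $s\times s$ symbols which are bounded and uniformly positive away from a finite set $Z$. Near each $\zeta\in Z$ we assume that they are comparable to
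$$B(\theta)^*\operatorname{diag}\big(|\theta-\zeta|^{2\mu_1},\dots,|\theta-\zeta|^{2\mu_s}\big)B(\theta),\qquad \mu_l>-\tfrac12, \tag{2}$$
with $B$ holomorphic and invertible. Both $B$ and $\mu$ may depend on the symbol and on $\zeta$.

**Novelty of the results.** In this class, (1) always holds for scalar symbols. It can fail for two pentadiagonal matrices with $2\times2$ blocks, but it fails only in a bounded number of directions. The size of the failure is read from
$$\mathcal D(\theta)=\frac1k\sum_i\delta(I,F_i)^2-\frac1k\sum_i\delta(g,F_i)^2-\delta(I,g)^2, \tag{3}$$
where $\delta$ is the Riemannian distance. In a Euclidean space this expression would vanish identically. On the HPD cone it is nonnegative because the curvature is nonpositive. We show that the product of the outliers is $n^{\Delta+o(1)}$, where
$$\Delta=\sum_{\zeta\in Z}\lim_{\theta\to\zeta}\frac{\mathcal D(\theta)}{4\log^2|\theta-\zeta|}.$$
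We also obtain the polynomial order of $\lambda_{\min}(G_n)$.

**Matrix means and related Toeplitz results.** Two-input GLT closure theorems, and numerical studies of the extreme eigenvalues, are in [1, 12]. Bini, Iannazzo and Meng [3] showed that means of semi-infinite Toeplitz matrices with continuous positive scalar symbols are Toeplitz up to a compact correction. Equivalence up to finitely many outliers is called *essential spectral equivalence* in [18], where it is proved between scalar Toeplitz and $\tau$ matrices.

For $k=2$, (1) is a question about interpolation of subspaces. Its scalar, semi-infinite counterpart is the interpolation of weighted Hardy spaces [7, 15]. It is also known that finitely many linear constraints can destroy interpolation [13]. To our knowledge, neither the bound on the outliers of $G_n$ nor their relation to (3) has been observed.

**The argument and its scope.** Near a singularity, a symbol defines a valuation on meromorphic vector germs. This is a point of the building of Goldman–Iwahori and Bruhat–Tits [9, 6]; we prove the few facts about it that we need. We show that $g$ is asymptotic to such a point. This point selects finitely many linear conditions, and on the polynomials satisfying them we prove (1). A determinant computation treats the remaining directions. The theorem concerns one level, and Example 3 shows that this restriction is necessary.

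**Organization of the work.** Section 2 collects the tools. Section 3 states and proves the theorem. Section 4 gives three examples, and Section 5 lists open problems.

## 2. Preliminaries

### 2.1 Notation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $z=e^{\mathrm i\theta}$. Integrals over $\mathbb T$ use $d\theta/2\pi$, and $|\theta-\theta'|$ is the arc distance. For a matrix weight $W$, put $|u|_W^2=u^*Wu$ and $\|u\|_W^2=\int|u|_W^2$. Let $\mathcal P_n$ be the space of $\mathbb C^s$-valued polynomials in $z$ of degree less than $n$. Then $T_n(W)$ is the matrix of the form $\|\cdot\|_W^2$ on $\mathcal P_n$.

We write $A\lesssim B$ for $A\preceq CB$ with $C$ independent of $n$ and $\theta$, and $A\approx B$ if also $B\lesssim A$. Throughout, $n$ is large.

For a positive form $A$ on $\mathcal E\supset\mathcal E'$, we denote the restriction by $A|\mathcal E'$ and the quotient form (the Schur complement) by $A/\mathcal E'$. In compatible bases,
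$$\det A=\det(A|\mathcal E')\det(A/\mathcal E').$$

Fix a finite nonempty set $Z\subset\mathbb T$, and put
$$t(\theta)=\min\{1,\operatorname{dist}(\theta,Z)\},\qquad \varrho=\max\{t,1/n\},\qquad \Omega_n=\{t\ge1/n\}.$$

### 2.2 Power weights

In local statements we translate $\zeta\in Z$ to $0$. Let $\mathcal O$ and $\mathcal M$ be the holomorphic and meromorphic germs at $0$. A basis $e_1,\dots,e_s$ of $\mathcal M^s$ is *adapted* to $W$, with exponents $\mu\in\mathbb R^s$, if
$$\Big|\sum_l c_le_l(\theta)\Big|_{W(\theta)}^2\approx\sum_l|c_l|^2|\theta|^{2\mu_l}$$
for $c\in\mathbb C^s$ and small real $\theta\ne0$. We then call $W$ a *power weight*. Its valuation
$$\nu_W\Big(\sum_l f_le_l\Big)=\min_l(\operatorname{ord}f_l+\mu_l)$$
is the order of vanishing of $|u|_W$, so it does not depend on the basis.

A *lattice* is the $\mathcal O$-span of a basis of $\mathcal M^s$. We identify it, up to $\approx$, with the power weight having exponents zero in that basis. Thus $\mathcal O^s$ corresponds to $I$. The *balls* $\{\nu_W\ge a\}$ are lattices.

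Let $\mathcal W$ be the class of measurable HPD functions on $\mathbb T\setminus Z$ which are $\approx I$ on compact subsets and are power weights at every point of $Z$. By Lemma 2 below, its integrable members are the symbols described in (2). By Rellich's analytic diagonalization [14], every real-analytic positive semidefinite symbol with $\det\not\equiv0$ is of this kind for a suitable $Z$.

### 2.3 The Karcher mean

Let $\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_2$, with the Frobenius norm. Let $A\#_\tau B$ be the geodesic from $A$ to $B$. The mean $G=\mathcal G(A_1,\dots,A_k)$ minimizes the geodesically convex function $\sum_i\delta(\cdot,A_i)^2$. We use the following properties; see [2, 16, 8] for K1–K4.

- **K1.** $G$ is the unique HPD solution of $\sum_i\log(G^{-1/2}A_iG^{-1/2})=O$.
- **K2.** The mean is monotone, homogeneous, congruence invariant, and at most the arithmetic mean. In particular, it acts on positive forms and preserves $\approx$.
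- **K3.** $\det G=\prod_i(\det A_i)^{1/k}$.
- **K4.** For all HPD $X,Y,A$ and $0\le\tau\le1$,
$$\frac1k\sum_i\delta(X,A_i)^2\ge\frac1k\sum_i\delta(G,A_i)^2+\delta(X,G)^2,$$
$$\delta(X\#_\tau A,Y)^2\le(1-\tau)\delta(X,Y)^2+\tau\delta(A,Y)^2-\tau(1-\tau)\delta(X,A)^2 .$$
- **K5** (Yamazaki [20]). If $\frac1k\sum_i\log(X^{-1/2}A_iX^{-1/2})\preceq cI$, then $G\preceq e^cX$. The same holds with both inequalities reversed.

For positive forms $X,A$ and $H=X^{-1}A$, define
$$K(\tau,p)=\min_{p=p_0+p_1}\big(\|p_0\|_X^2+\tau^{-1}\|p_1\|_A^2\big)=\langle H(H+\tau)^{-1}p,p\rangle_X .$$
The minimum is attained at $p_0=H(H+\tau)^{-1}p$. By the spectral theorem,
$$\langle(\log H)p,p\rangle_X=\int_0^\infty\Big(K(\tau,p)-\frac{\|p\|_X^2}{1+\tau}\Big)\frac{d\tau}{\tau}. \tag{4}$$
For two weights, these formulas hold pointwise and can be integrated in $\theta$.

The next lemma is a version of the known inequality for positive linear maps [17].

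**Lemma 1.** *Let $F_i$ be weights with pointwise mean $g$. Let $\mathcal E$ be a finite-dimensional space of functions on which the $\|\cdot\|_{F_i}$ are norms, and suppose that $|p|_g^2\,\|\log(g^{-1/2}F_ig^{-1/2})\|$ is integrable for all $p\in\mathcal E$ and all $i$. Then, on $\mathcal E$, the form $\|\cdot\|_g^2$ is at most the Karcher mean of the forms $\|\cdot\|_{F_i}^2$. In particular, for matrices,*
$$\mathcal G(A_1,\dots,A_k)|\mathcal E'\preceq\mathcal G(A_1|\mathcal E',\dots,A_k|\mathcal E').$$

*Proof.* Requiring $p_0,p_1\in\mathcal E$ can only increase $K$. Apply (4) to $(g,F_i)$, sum over $i$, and use K1 and K5. The matrix statement is the case of a one-point measure space. ∎

## 3. The outliers of the Karcher mean

Eigenvalues are listed in nonincreasing order.

**Theorem 1.** *Let $F_1,\dots,F_k\in\mathcal W$ be integrable. For each $\zeta\in Z$, the limits*
$$\alpha_l(\zeta)=\lim_{\theta\to\zeta}\frac{\log\lambda_l(g(\theta))}{2\log|\theta-\zeta|},\qquad \Delta(\zeta)=\lim_{\theta\to\zeta}\frac{\mathcal D(\theta)}{4\log^2|\theta-\zeta|}\ge0$$
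*exist. Put*
$$r=\sum_{\zeta\in Z}\sum_{l=1}^s\lfloor\alpha_s(\zeta)-\alpha_l(\zeta)\rfloor,\qquad \Delta=\sum_{\zeta\in Z}\Delta(\zeta),\qquad \alpha_*=\max_{\zeta\in Z}\alpha_s(\zeta).$$
*Let $\lambda_1\ge\dots\ge\lambda_{sn}$ be the eigenvalues of $T_n(g)^{-1}G_n$. Then:*

*(a) $\lambda_j\ge1$ for all $j$, and $\lambda_j\le C$ for $j>r$, with $C$ independent of $n$;*

*(b) $\lambda_1\cdots\lambda_r=n^{\Delta+o(1)}$;*

*(c) if $\alpha_*>0$, then $\lambda_{\min}(G_n)=n^{-2\alpha_*+o(1)}$.*

*If $k=2$, the factors $n^{o(1)}$ in (b) and (c) are bounded away from zero and infinity.*

**Corollary 1.** *Under the same hypotheses, (1) holds if $s=1$. More generally, it holds if the condition number of $g(\theta)$ is $O(t(\theta)^{-2+\eta})$ for some $\eta>0$. It fails whenever $\Delta>0$. For $k=2$, it holds if and only if $\Delta=0$.*

Indeed, $r=0$ in the first two cases, and the other assertions follow from (a) and (b). The rest of this section proves the theorem.

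### 3.1 Local structure of the symbols

**Lemma 2.** *Two power weights $V,W$ have a common adapted basis. If $V$ is a lattice, this basis can be chosen to generate $V$. If $\mu,\mu'$ are the exponents of $V,W$, then*
$$D(V,W):=\lim_{\theta\to0}\frac{\delta(V,W)}{2\log(1/|\theta|)}=|\mu-\mu'|,$$
*where $|\cdot|$ is the Euclidean norm. Moreover, $V\#_\tau W$ is a power weight.*

*Proof.* A basis remains adapted if we add $fe_j$ to $e_l$, where $j\ne l$ and $\operatorname{ord}f+\mu_j\ge\mu_l$. It also remains adapted if we rescale a vector and shift its exponent accordingly.

Take bases $e,e'$ adapted to $V,W$, and write $e'_b=\sum_aM_{ab}e_a$. Choose $(a,b)$ minimizing $\operatorname{ord}M_{ab}+\mu_a-\mu'_b$. By minimality, the operations that clear row $a$ and column $b$ with this pivot are of the allowed kind. Induction makes $M$ diagonal, and rescaling gives the common basis.

In that basis both weights are equivalent to diagonal ones, which proves the last two assertions. ∎

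The following proof uses Holbrook's idea of approximating the mean by a cyclic sequence of two-variable means [11].

**Lemma 3.** *There is a power weight $\gamma$ with $\delta(g,\gamma)=o(\log(1/|\theta|))$. For $k=2$ one can take $\gamma=g$.*

*Proof.* The case $k=2$ is contained in Lemma 2. In general, put
$$\Lambda=\max_{i,j}\delta(F_i,F_j)=O(\log(1/|\theta|)).$$
Fix $0<\tau<1/k$. Set $X_0=F_1$ and $X_j=X_{j-1}\#_\tau F_j$, reading the index of $F$ modulo $k$. Each $X_j$ is a power weight.

By K4, the $X_j$ and $g$ lie within distance $\Lambda$ of every $F_i$. Hence each step moves by at most $\tau\Lambda$. Sum the second inequality in K4 over one cycle, with $Y=g$, starting from $X=X_{mk}$. This gives
$$\begin{aligned}\delta(X_{mk+k},g)^2&\le(1-k\tau)\delta(X,g)^2+\tau\sum_i\big[\delta(g,F_i)^2-\delta(X,F_i)^2\big]+C_k\tau^2\Lambda^2\\&\le(1-k\tau)\delta(X,g)^2+C_k\tau^2\Lambda^2 .\end{aligned}$$
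Taking $\tau$ small and then $m$ large, we obtain for each $\eta>0$ a power weight $\gamma_\eta$ with $\delta(\gamma_\eta,g)\le2\eta\log(1/|\theta|)$ near $0$.

Consequently $|\nu_{\gamma_\eta}-\nu_{\gamma_{\eta'}}|\le\eta+\eta'$ on $\mathcal M^s\setminus\{0\}$. These valuations converge uniformly to a function $\nu$ satisfying
$$\nu(fu)=\operatorname{ord}f+\nu(u),\qquad \nu(u+v)\ge\min\{\nu(u),\nu(v)\}.$$
Each $L_a=\{\nu\ge a\}$ is an $\mathcal O$-module lying between two lattices. Since $\mathcal O$ is a discrete valuation ring, $L_a$ is a lattice.

For $0\le a\le1$, the spaces $L_a/\theta L_0$ form a flag in $L_0/\theta L_0\cong\mathbb C^s$. Lift a basis compatible with this flag to vectors $e_l\in L_0$. Then
$$\nu\Big(\sum_l f_le_l\Big)=\min_l\big(\operatorname{ord}f_l+\nu(e_l)\big).$$
To check this, rescale so that $\min_l\operatorname{ord}f_l=0$, and read the value from the flag.

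Thus $\nu=\nu_\gamma$ for a power weight $\gamma$. By Lemma 2, $D(\gamma,\gamma_\eta)\le\sqrt s\,\eta$. Let $\eta\to0$. ∎

We fix $\gamma\in\mathcal W$ having these germs at the points of $Z$. Then
$$t^\eta\gamma\lesssim g\lesssim t^{-\eta}\gamma\qquad\text{for every }\eta>0, \tag{5}$$
and we may take $\eta=0$ when $k=2$. For a lattice $L$ at $\zeta$, put
$$\Delta(L)=\frac1k\sum_iD(L,F_i)^2-\frac1k\sum_iD(\gamma,F_i)^2-D(L,\gamma)^2 .$$
By Lemmas 2 and 3, the limits in Theorem 1 exist. The $\alpha_l(\zeta)$ are the exponents of $\gamma$ in an adapted basis of $\mathcal O^s$, and $\Delta(\zeta)=\Delta(\mathcal O^s)$. This number is nonnegative by K4.

The next lemma shows that, relative to a ball of $\gamma$, the eigenspaces of the symbols are almost constant.

**Lemma 4.** *Let $L$ be a ball of $\gamma$, and express all weights in any basis of $L$. There are $c\in(0,1]$, invertible holomorphic germs $R_i$, and functions*
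$$\Phi_i(x)=C_i^*\operatorname{diag}_l(x^{2\mu_{i,l}})C_i,\qquad 0<x\le1,$$
*with $C_i$ constant and invertible, such that the following hold with $\Phi(x)=\mathcal G(\Phi_1(x),\dots,\Phi_k(x))$:*

*(i) $F_i\approx R_i^*\Phi_i(|\theta|)R_i$ and $g\approx\Phi(|\theta|)$;*

*(ii) $|(R_i(\theta)^{\pm1}-I)u|_{\Phi(x)}\lesssim x^c|u|_{\Phi(x)}$ for small $\theta$ with $|\theta|\le x$;*

*(iii) $\Delta(L)=0$.*

*Proof.* Let $L=\{\nu_\gamma\ge a\}$. In a basis of $L$ adapted to $\gamma$, the exponents $\kappa_l$ lie in $[a,a+1)$. Since they differ by less than one, a change of basis of the form $I+O(\theta)$ preserves adaptedness. After a constant change of basis, we may therefore assume that the given basis is adapted to $\gamma$. Write $x^\kappa=\operatorname{diag}(x^{\kappa_l})$.

By Lemma 2, after rescaling and reordering, there is a basis of $L$ adapted to both $\gamma$ and $F_i$, with exponents $\kappa$ and $\mu_i$. Let $U$ be the holomorphic matrix that gives the coordinates in this basis. The matrix $|\theta|^\kappa U|\theta|^{-\kappa}$ and its inverse are bounded, so
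$$\operatorname{ord}U_{jl}+\kappa_j-\kappa_l\ge0.$$
Equality is possible only if $\kappa_j=\kappa_l$.

Let $C_i$ have entries $U_{jl}(0)$ where $\kappa_j=\kappa_l$, and zero elsewhere. Then $x^\kappa(U-C_i)x^{-\kappa}=O(x^{2c})$ for $|\theta|\le x$, with some $c\in(0,1]$. Hence $C_i$ is invertible, and it commutes with $x^\kappa$. With $R_i=C_i^{-1}U$, we obtain the first assertion of (i) and
$$x^\kappa(R_i^{\pm1}-I)x^{-\kappa}=O(x^{2c}),\qquad |\theta|\le x. \tag{6}$$

To prove $g\approx\Phi(|\theta|)$, put $A_i=\Phi_i(|\theta|)$, $A_i'=R_i^*A_iR_i$ and $g'=\mathcal G(A_1',\dots,A_k')\approx g$. Let
$$J(X)=\frac1k\sum_i\delta(X,A_i)^2,\qquad J'(X)=\frac1k\sum_i\delta(X,A_i')^2.$$
If $\delta(X,g')\le1$, then (5) and (6) give $\delta(X,R_i^{-*}XR_i^{-1})=O(|\theta|^c)$. By congruence invariance,
$$|J(X)-J'(X)|=O\big(|\theta|^c\log(1/|\theta|)\big)=o(1).$$
Suppose that $\delta(g',\Phi(|\theta|))>1$. Let $X$ be the point at distance one from $g'$ on the geodesic to $\Phi(|\theta|)$. Convexity gives $J(X)\le J(g')$, whereas K4 gives $J'(X)\ge J'(g')+1$. This is impossible for small $\theta$, so (i) holds.

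It follows that $\Phi(x)$ is within a factor $x^{o(1)}$ of $x^{2\kappa}$. Thus (6) implies (ii).

Finally, the $\Phi_i$ are block diagonal, with one block for each distinct value among the $\kappa_l$. By K1, so is $\Phi$. Applying K3 to one block gives
$$\frac1k\sum_i\sum_{l\in\text{block}}(\mu_{i,l}-\kappa_l)=0.$$
Therefore
$$\Delta(L)=\frac1k\sum_i\big(|\mu_i|^2-|\mu_i-\kappa|^2-|\kappa|^2\big)=\frac2k\sum_i\kappa\cdot(\mu_i-\kappa)=0 .\qquad∎$$

### 3.2 Auxiliary estimates

For $\zeta\in Z$ and a fixed integer $M$, put
$$b_n(\theta)=\Big(\frac1{n'}\sum_{j=0}^{n'-1}e^{\mathrm ij(\theta-\zeta)}\Big)^M,\qquad n'=\lfloor n/(2M)\rfloor.$$
This polynomial has degree at most $n/2$, and $b_n(\zeta)=1$. It satisfies $|b_n|\gtrsim1$ for $|\theta-\zeta|\le1/n$, and $|b_n|\lesssim(1+n|\theta-\zeta|)^{-M}$ everywhere.

**Lemma 5.** *Every scalar polynomial $q$ of degree at most $2n$ satisfies*
$$\sup_{|\theta-\zeta|\le1/n}|q|^2\lesssim n\int_{\Omega_n}|q|^2(1+n|\theta-\zeta|)^{-2M}.$$

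*Proof.* By Chebyshev's inequality, $|qb_n|^2\le n\int_{\Omega_n}|qb_n|^2$ outside a set of measure $O(1/n)$. The Remez inequality [4, Theorem 5.1.2] says that a real trigonometric polynomial of degree $m$, bounded by one outside a set of measure $\sigma\le\pi/2$, is bounded everywhere by $e^{4m\sigma}$. Apply it to $|qb_n|^2$. ∎

The *cell* of $\zeta$ consists of the points whose nearest point of $Z$ is $\zeta$. Call a weight *radial of order $N$* if it equals $W_\zeta(\varrho(\theta))$ on the cell of $\zeta$, where
$$W_\zeta(1)\approx I,\qquad W_\zeta(x)\lesssim\max\{x/y,y/x\}^N\,W_\zeta(y)\quad(0<x,y\le1).$$
Such a weight satisfies
$$\varrho^NI\lesssim W\lesssim\varrho^{-N}I,\qquad W(\theta)\lesssim(1+n|\theta-\theta'|)^{2N}W(\theta'). \tag{7}$$
For points in different cells, the last inequality follows by passing through a cell boundary, where $W\approx I$.

The next construction uses an analytic partition of unity, a device due to Bourgain [5]; compare [15].

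**Lemma 6.** *Let $N$ be even. There are projections $\Pi=\Pi_n$ of $L^2(\mathbb T;\mathbb C^s)$ onto $\mathcal P_n$ such that:*

*(i) $\|\Pi f\|_W\lesssim\|f\|_W$ for every radial weight $W$ of order $N$;*

*(ii) for a fixed smooth matrix function $h$ and a fixed $m$,*
$$\|(I-\Pi)(hp)\|_{\varrho^{-N}}\lesssim\|p\|_{\varrho^N}\qquad(p\in\mathcal P_{n+m}).$$

*Proof.* Choose polynomials $a_\zeta(z)$ with sum one, such that $a_\zeta$ vanishes to order $2N$ on $Z\setminus\{\zeta\}$. Choose a polynomial $\Psi$ with $\Psi(w)=O(w^{2N})$ at $0$ and $1-\Psi(w)=O((1-w)^{2N})$ at $1$. Let $\ell_n=\lfloor\log_2n\rfloor$, and put
$$h_{\zeta,\ell}=\Psi\Big(\frac{e^{\mathrm i\zeta}-z}{(1+2^{-\ell})e^{\mathrm i\zeta}-z}\Big)\quad(0\le\ell<\ell_n),\qquad h_{\zeta,-1}=0,\qquad h_{\zeta,\ell_n}=1.$$
For $0\le\ell\le\ell_n$, the functions $\chi_{\zeta,\ell}=a_\zeta(h_{\zeta,\ell}-h_{\zeta,\ell-1})$ belong to $H^\infty$ and have sum one. They satisfy $|\chi_{\zeta,\ell}|\lesssim\beta_{\zeta,\ell}^2$, where
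$$\beta_{\zeta,\ell}=\begin{cases}\min\{2^\ell\varrho,(2^\ell\varrho)^{-1}\}^N&\text{on the cell of }\zeta,\\ (2^{-\ell}\varrho)^N&\text{elsewhere.}\end{cases}$$
Write $j=(\zeta,\ell)$ and $W_j=W_\zeta(2^{-\ell})$. Then
$$\sum_j\beta_j\lesssim1,\qquad \beta_jW_j\lesssim W\lesssim\beta_j^{-1}W_j.$$

Let $\varphi_j$ be the outer function with modulus $\beta_j$, and let $\psi_j=\chi_j/\varphi_j\in H^\infty$. With the Riesz projection $P_+$, define
$$\Pi_+f=\sum_j\varphi_jP_+(\psi_jf).$$
This is a projection onto $H^2$. Since $W_j$ is constant, Cauchy–Schwarz gives
$$\|\Pi_+f\|_W^2\lesssim\sum_j\|P_+(\psi_jf)\|_{W_j}^2\le\sum_j\|\psi_jf\|_{W_j}^2\lesssim\sum_j\int\beta_j|f|_W^2\lesssim\|f\|_W^2 .$$
The operator $\Pi_-f=z^{n-1}\overline{\Pi_+(z^{n-1}\bar f)}$ has the same bound, and it projects onto the functions with frequencies at most $n-1$.

Choose $\eta_1,\eta_2,\tilde\eta_1,\tilde\eta_2\in C_c^\infty(\mathbb R)$ as follows:

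- $\eta_1+\eta_2=1$ on $[0,1]$, with $\eta_1=0$ on $[\frac23,\infty)$ and $\eta_2=0$ on $(-\infty,\frac13]$;
- $\tilde\eta_1=1$ on $[0,\frac23]$ and $\tilde\eta_1=0$ on $[\frac34,\infty)$;
- $\tilde\eta_2=1$ on $[\frac13,1]$ and $\tilde\eta_2=0$ on $(-\infty,\frac14]$.

Let each of them act on the $j$-th Fourier coefficient through its value at $j/n$. The convolution kernels are $O(n(1+n|\theta|)^{-M})$ for every $M$. By (7), these multipliers are uniformly bounded on $L^2(W)$. Thus
$$\Pi=\tilde\eta_1\Pi_+\eta_1+\tilde\eta_2\Pi_-\eta_2$$
is a projection onto $\mathcal P_n$ that satisfies (i).

For (ii), write $h=h_0+h_1$, with $h_0$ a polynomial in $z$ and $h_1=O(t^N)$. The term $h_1p$ is handled by (i), applied to $\varrho^{-N}I$.

Let $q=h_0p$ and $\omega=\prod_\zeta(z-e^{\mathrm i\zeta})^{N/2}$. Only a bounded number of coefficients of $q$ have index at least $n$. They are determined by the top coefficients of $\omega q$ through a fixed triangular system. Hence they are $O(\|\omega q\|_I)=O(\|p\|_{\varrho^N})$.

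A bounded number of steps of long division gives $q=q_0+\omega v$, with $q_0\in\mathcal P_n$ and $\|v\|_I\lesssim\|p\|_{\varrho^N}$. Then $(I-\Pi)q=(I-\Pi)(\omega v)$, and $\|\omega v\|_{\varrho^{-N}}\lesssim\|v\|_I$. Apply (i) once more. ∎

### 3.3 Spectral equivalence on balls

Let $\mathbf L=(L_\zeta)_{\zeta\in Z}$ be a family of lattices. Let $\mathcal E_n(\mathbf L)$ consist of the $\mathbb C^s$-valued rational functions of $z$ such that:

- all finite poles are among the points $e^{\mathrm i\zeta}$;
- the germ at $\zeta$ lies in $L_\zeta$ for each $\zeta\in Z$;
- the growth at infinity is $O(z^{n-1})$.

For $\mathbf L^0=(\mathcal O^s)_\zeta$, this space is $\mathcal P_n$. On all these spaces we use the truncated forms
$$\langle W\rangle(u)=\int_{\Omega_n}|u|_W^2 .$$
We define $D(\mathbf L,W)^2$ and $\Delta(\mathbf L)$ by summing over $\zeta$.

Without the growth condition, these functions form a free $\mathbb C[z]$-module $E\,\mathbb C[z]^s$. The columns of the rational matrix $E$ form a basis of each $L_\zeta$, and $E$ is invertible at all other finite points. Hence, for a fixed $m$,
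$$\mathcal E_n(\mathbf L)=E\,\mathcal Q_n,\qquad \mathcal P_{n-m}\subset\mathcal Q_n\subset\mathcal P_{n+m}. \tag{8}$$

**Proposition 1.** *If every $L_\zeta$ is a ball of $\gamma$, then $\mathcal G(\langle F_1\rangle,\dots,\langle F_k\rangle)\approx\langle g\rangle$ on $\mathcal E_n(\mathbf L)$.*

*Proof.* The lower bound is Lemma 1. For the upper bound, we use the basis $E$ and work on $\mathcal Q_n$.

*Step 1: reduction.* Apply Lemma 4 at each $\zeta$. Extend the germs $R_i$ to smooth invertible functions on $\mathbb T$, which is possible because $GL_s(\mathbb C)$ is connected. Evaluate the functions $\Phi_i,\Phi$ at $x=\varrho(\theta)$ on each cell, and denote the resulting weights by the same letters.

For a large even $N$, the weights $\Phi_i$, $\Phi$ and $\varrho^{2c}\Phi$ are radial of order $N$; for $\Phi$ this follows from K2. Moreover,
$$|(R_i^{\pm1}-I)u|_\Phi\lesssim\varrho^c|u|_\Phi\quad\text{on }\mathbb T. \tag{9}$$
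Let $A_i$ be the form $\|R_i\,\cdot\|_{\Phi_i}^2$. Then $\langle F_i\rangle\lesssim A_i$.

On $|\theta-\zeta|\le1/n$, the weight $\Phi$ equals the constant $\Phi_\zeta(1/n)$. Apply Lemma 5 to the components of $\Phi_\zeta(1/n)^{1/2}p$ and use (7). This gives $\|p\|_\Phi^2\lesssim\langle\Phi\rangle(p)\approx\langle g\rangle(p)$. It therefore suffices to prove
$$\mathcal G(A_1,\dots,A_k)\lesssim\|\cdot\|_\Phi^2 . \tag{10}$$

Shifting $n$ by a constant changes $\varrho$ by a bounded factor. We may thus assume that the space $\mathcal Q$ in question satisfies $\mathcal P_n\subset\mathcal Q\subset\mathcal P_{n+2m}$. Apply Lemma 6(ii) with $h=I$. The decomposition $\mathcal Q=\mathcal P_n\oplus(I-\Pi)\mathcal Q$ is bounded in all the norms under consideration, and these norms are mutually equivalent on the second summand. So it suffices to prove (10) on $\mathcal P_n$.

*Step 2: approximate retractions.* Define a Hilbert norm on $\mathcal P_n$ by
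$$\|p\|_X=\min\{\|f\|_\Phi:\Pi f=p\}.$$
Then $\|p\|_X\le\|p\|_\Phi\lesssim\|p\|_X$. Put $S_i=\Pi R_i^{-1}\Pi$.

Since $S_i=R_i^{-1}\Pi-(I-\Pi)R_i^{-1}\Pi$, Lemma 6 gives a constant $C_0$ such that
$$\|S_if\|_{A_i}^2\le C_0\|f\|_{\Phi_i}^2 . \tag{11}$$
Since $S_i-\Pi=\Pi(R_i^{-1}-I)\Pi$, Lemma 6(i) and (9) give
$$\|(S_i-\Pi)f\|_X\lesssim\|\varrho^cf\|_\Phi . \tag{12}$$

Fix $p\in\mathcal P_n$ with $\|p\|_X=1$, and choose $f$ with $\Pi f=p$ and $\|f\|_\Phi=1$. Put
$$f_i=f+(R_i-I)p,\qquad y_i=\Pi R_i^{-1}(I-\Pi)R_ip.$$
A direct computation, (9) and Lemma 6 give
$$p=S_if_i+y_i,\qquad \|y_i\|_{A_i}\lesssim1,\qquad \|\varrho^{-c}(f_i-f)\|_\Phi\lesssim1 . \tag{13}$$

*Step 3: comparison of logarithms.* Let $K_i$ be the functional of Section 2.3 for $(X,A_i/C_0)$ on $\mathcal P_n$. Let $K_i^0$ be the one for $(\Phi,\Phi_i)$ on $L^2$.

Up to constants, the spectrum of $H_i=\Phi^{-1}\Phi_i$ lies in $[\varrho^{2N},\varrho^{-2N}]$. With $\varepsilon=c/(2N)$, we therefore have, pointwise in the $\Phi$-norm,
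$$\varrho^c\|\tau(H_i+\tau)^{-1}\|\lesssim\tau^\varepsilon\quad(\tau\le1),\qquad \varrho^c\|H_i(H_i+\tau)^{-1}\|\lesssim\tau^{-\varepsilon}\quad(\tau\ge1). \tag{14}$$

For $\tau\le1$, let $f=u_0+u_1$ be the optimal decomposition for $K_i^0$. Choose
$$p_1=S_iu_1,\qquad p_0=\Pi u_0-(S_i-\Pi)u_1.$$
By (12) and (14), $\|p_0\|_X\le\|u_0\|_\Phi+C\tau^\varepsilon$. Together with (11), this gives
$$K_i(\tau,p)\le K_i^0(\tau,f)+C\tau^\varepsilon .$$

For $\tau\ge1$, let $f_i=u_0+u_1$ be the optimal decomposition for $K_i^0$. Choose $p_0=S_iu_0$ and $p_1=S_iu_1+y_i$. By (11)–(14),
$$K_i(\tau,p)^{1/2}\le K_i^0(\tau,f_i)^{1/2}+C\tau^{-\varepsilon}.$$
The function $K_i^0(\tau,\cdot)^{1/2}$ is a norm, and $K_i^0(\tau,f_i-f)\lesssim\tau^{-\varepsilon}$ by (13) and (14). Hence
$$K_i(\tau,p)\le K_i^0(\tau,f)+C\tau^{-\varepsilon/2}.$$

Both errors are integrable against $d\tau/\tau$ on their ranges. Since $\|p\|_X=\|f\|_\Phi$, formula (4) yields
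$$\langle\log(X^{-1}A_i)p,p\rangle_X\le\langle(\log H_i)f,f\rangle_\Phi+C .$$
The function $f$ does not depend on $i$, and $\sum_i\log H_i=O$ pointwise by K1. Summing over $i$ and applying K5 gives $\mathcal G(A_1,\dots,A_k)\lesssim X$. This proves (10). ∎

### 3.4 Determinants of the quotient forms

**Lemma 7.** *Let $W\in\mathcal W$.*

*(i) If $W$ is integrable, then $T_n(W)\approx\langle W\rangle$ on $\mathcal P_n$.*

*(ii) If $\mathbf L'\subset\mathbf L$, then $\mathcal E_n(\mathbf L)/\mathcal E_n(\mathbf L')\cong\bigoplus_\zeta L_\zeta/L'_\zeta$. In a fixed basis of the latter space,*
$$q_W(\mathbf L,\mathbf L'):=\det\big(\langle W\rangle/\mathcal E_n(\mathbf L')\big)\approx n^{D(\mathbf L,W)^2-D(\mathbf L',W)^2}.$$

*Proof.* Fix $\zeta$ and a basis $e_l$ of $L_\zeta$ adapted to $W$, with exponents $\mu_l$. The coordinates of $u=Ep\in\mathcal E_n(\mathbf L)$ in this basis are $Bp$, with $B$ holomorphic and invertible near $\zeta$.

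Let $B_0$ be a polynomial in $z$ that agrees with $B$ to order $M$ at $\zeta$ and vanishes to order $M$ on $Z\setminus\{\zeta\}$. Put $q=B_0p$. For large $M$,
$$\sum_l|q_l|^2|\theta-\zeta|^{2\mu_l}\lesssim|u|_W^2\quad\text{on }\mathbb T\setminus Z,$$
with equivalence near $\zeta$. Lemma 5 gives
$$\sup_{|\theta-\zeta|\le1/n}|q_l|^2\lesssim n^{2\mu_l+1}\langle W\rangle(u). \tag{15}$$

For the opposite direction, let $v_l$ be a polynomial that agrees with $E^{-1}e_l$ to order $M$ at $\zeta$ and vanishes to order $M$ on $Z\setminus\{\zeta\}$. Then $u_l=Ev_lb_n$ belongs to $\mathcal E_n(\mathbf L)$. Its coordinates at $\zeta$ form the $l$-th unit vector, and
$$\langle W\rangle(u_l)\lesssim\int_{\Omega_n}|\theta-\zeta|^{2\mu_l}|b_n|^2\lesssim n^{-2\mu_l-1}. \tag{16}$$

For (i), take $\mathbf L=\mathbf L^0$. Then $\mu_l>-\frac12$, and (15) bounds the integral over $|\theta-\zeta|<1/n$ by $C\langle W\rangle(u)$.

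For (ii), quotient determinants multiply along a chain of lattices. We may thus assume that $L'_\zeta$ has codimension one in $L_\zeta$, and that the other lattices coincide. Then $L'_\zeta$ is the kernel of a functional
$$\sum_l f_le_l\mapsto\sum_l c_lf_l(\zeta).$$
Choose $l_0$ with the largest exponent among those with $c_l\ne0$. For $l\neq l_0$, replace $e_l$ by $e_l-(c_l/c_{l_0})e_{l_0}$. The basis remains adapted, and the functional becomes a multiple of $f_{l_0}(\zeta)$.

An adapted basis of $L'_\zeta$ is now obtained by multiplying $e_{l_0}$ by $\theta-\zeta$. Therefore
$$D(\mathbf L',W)^2-D(\mathbf L,W)^2=2\mu_{l_0}+1.$$
By (15) and (16), the squared norm of the functional on $\mathcal E_n(\mathbf L)$ is $\approx n^{2\mu_{l_0}+1}$. Its reciprocal is $q_W$. ∎

### 3.5 Proof of Theorem 1

By (5), the forms $\langle g\rangle$ and $\langle\gamma\rangle$ agree within a factor $n^{o(1)}$. By K2, all $\alpha_l(\zeta)$ exceed $-\frac12$, so $t^{-\eta}\gamma$ is integrable for small $\eta$. Lemma 7(i) then gives
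$$\langle g\rangle\preceq T_n(g)\preceq n^{o(1)}\langle g\rangle\quad\text{on }\mathcal P_n. \tag{17}$$
Lemma 7(ii) gives, for $\mathbf L'\subset\mathbf L$,
$$\Xi(\mathbf L,\mathbf L'):=\frac{\prod_iq_{F_i}(\mathbf L,\mathbf L')^{1/k}}{q_g(\mathbf L,\mathbf L')}=n^{\Delta(\mathbf L)-\Delta(\mathbf L')+o(1)}. \tag{18}$$
Here and below, every factor $n^{o(1)}$ comes from (5). For $k=2$ these factors are therefore bounded away from zero and infinity.

At each $\zeta$, consider the two balls
$$L'_\zeta=\{\nu_\gamma>\alpha_s(\zeta)-1\},\qquad L''_\zeta=\{\nu_\gamma\ge\alpha_1(\zeta)\}.$$
The first is a ball because the values of $\nu_\gamma$ are discrete. If $e_l$ is a basis of $\mathcal O^s$ adapted to $\gamma$, then $L'_\zeta$ is generated by the vectors $\theta^{\lfloor\alpha_s-\alpha_l\rfloor}e_l$. Thus $\mathbf L'\subset\mathbf L^0\subset\mathbf L''$.

Let $\mathcal E'\subset\mathcal P_n\subset\mathcal E''$ be the corresponding spaces. The first inclusion has codimension $r$. Let $G',G^0,G''$ be the Karcher means of the forms $\langle F_i\rangle$ on these three spaces. Proposition 1, Lemma 7(i) and Lemma 1 give
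$$G'\approx\langle g\rangle,\qquad G''\approx\langle g\rangle,\qquad G^0\approx G_n,\qquad G''|\mathcal E'\preceq G^0|\mathcal E'\preceq G'. \tag{19}$$

*Proof of (a).* Lemma 1 gives $T_n(g)\preceq G_n$. Its integrability condition holds because the logarithms are $O(1+\log(1/t))$. By (19), $G_n\lesssim T_n(g)$ on $\mathcal E'$. The min–max principle gives $\lambda_{r+1}\le C$.

*Proof of (b).* Choose a $\langle g\rangle$-orthonormal basis of $\mathcal P_n$ that begins with a basis of $\mathcal E'$. Let $Y$ be the matrix of $G^0$. Then $Y\succeq I$, and its block $Y_{11}$ on $\mathcal E'$ is bounded. Put $P=Y_{11}^{-1}Y_{12}$ and $S=Y_{22}-Y_{21}P$. The quadratic form of $Y$ is
$$(x,y)\mapsto|x+Py|_{Y_{11}}^2+|y|_S^2 .$$
Taking $x=-Py$ gives $|Py|^2+|y|^2\le|y|_S^2$. It follows that $S\succeq I$ and $Y\approx I\oplus S$. By (17) and (19),
$$\lambda_1\cdots\lambda_r=n^{o(1)}\det S.$$

By K3, in compatible bases, $\det G^0=\det G'\prod_iq_{F_i}(\mathbf L^0,\mathbf L')^{1/k}$. Therefore
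$$\det S=\frac{\det(G^0/\mathcal E')}{q_g(\mathbf L^0,\mathbf L')}=\Xi(\mathbf L^0,\mathbf L')\,\Theta,\qquad \Theta=\frac{\det G'}{\det(G^0|\mathcal E')}.$$
The last part of (19) gives
$$1\le\Theta\le\Theta'':=\frac{\det G'}{\det(G''|\mathcal E')}.$$

These determinants have growing order, so equivalence of the forms does not bound $\Theta''$ directly. However, the same identity on $\mathcal E''$ reads
$$\frac{\det(G''/\mathcal E')}{q_g(\mathbf L'',\mathbf L')}=\Xi(\mathbf L'',\mathbf L')\,\Theta''.$$
The left side is $\approx1$, because $G''\approx\langle g\rangle$ and $\mathcal E''/\mathcal E'$ has fixed dimension. By Lemma 4(iii), $\Delta(\mathbf L')=\Delta(\mathbf L'')=0$. Thus (18) gives $\Theta''=n^{o(1)}$ and $\Xi(\mathbf L^0,\mathbf L')=n^{\Delta+o(1)}$. This proves (b).

*Proof of (c).* On $\Omega_n$ we have $g\succeq n^{-2\alpha_*-o(1)}I$. The lower bound follows from $G_n\succeq\langle g\rangle$ and Lemma 7(i) with $W=I$.

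For the upper bound, choose $\zeta$ with $\alpha_s(\zeta)=\alpha_*$. Take the polynomial $u_s$ in (16), with $W=\gamma$ and $\mathbf L=\mathbf L^0$. For large $M$ it belongs to $\mathcal E'$, and $\|u_s\|_I^2\gtrsim1/n$. By (16) and (19), the value of $G_n$ at $u_s$ is at most $n^{-2\alpha_*-1+o(1)}$. ∎

### 3.6 Some remarks

**The starting point $T_n(g)$.** The Thompson distance from $T_n(g)$ to $G_n$ is $\log\lambda_1$. It is bounded when $r=0$, and it has order $\log n$ when $\Delta>0$. Theorem 1 thus measures the relative error of the starting point proposed in [8].

**Why squared distances occur.** The exponent in Lemma 7 is the matrix analogue of the exponent $\mu^2$ in the Fisher–Hartwig asymptotics of $\det T_n(|1-z|^{2\mu})$; see [19]. Those asymptotics are not used in the proof.

## 4. Examples

In all three examples $s=2$ and $u=(u_1,u_2)$. We put $b=1-z$.

**Example 1: one outlier of any integer order.** For an integer $m\ge2$, define trigonometric polynomials of degree $m$ by
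$$|u|_{F_1}^2=|u_1-bu_2|^2+|b|^{2m}|u_2|^2,\qquad |u|_{F_2}^2=|u_1|^2+|b|^{2m}|u_2|^2 .$$
In the coordinates $(u_1-bu_2,\,u_1)$, they are equivalent to $\operatorname{diag}(1,|b|^{2m-2})$ and $\operatorname{diag}(|b|^{2m-2},1)$. In the original coordinates this gives
$$g\approx\operatorname{diag}(|b|^{m-1},|b|^{m+1}).$$
Hence $r=1$ and
$$\Delta=m^2-\frac{(m-1)^2}{2}-\frac{m^2+1}{2}=m-1 .$$
Exactly one eigenvalue of $T_n(g)^{-1}G_n$ is unbounded, and it has exact order $n^{m-1}$. The condition number of $g$ has order $|\theta|^{-2}$, so Corollary 1 fails with $\eta=0$.

The failure of (1) can also be seen directly. At $z=1$, the polynomials $u_1-bu_2$ and $u_1$ have the same value. By Cauchy–Schwarz, both inputs dominate the form $|u_1(1)|^2/(n+1)$, and hence so does $G_n$. For the unit vector with $u_1=n^{-1/2}\sum_{j<n}z^j$ and $u_2=0$, we get
$$u^*G_nu\ge\tfrac12,\qquad u^*T_n(g)u=\int g_{11}|u_1|^2\longrightarrow0, \tag{20}$$
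because $g_{11}(\theta)\to0$ as $\theta\to0$.

**Example 2: the term $o(1)$ is needed.** Take $m=2$ above, and add $F_3=F_4=I$. Put $\sigma=|b|$, $y=bu_2$ and $w=u_1-y/2$. The first two forms are $|w\mp y/2|^2+\sigma^2|y|^2$. Replace the other two by the equivalent form $|w|^2+\sigma^{-2}|y|^2$.

By the symmetry $y\mapsto-y$ and by K3, the mean of these four forms is $x|w|^2+x^{-1}|y|^2$. By K2, $0<x\le1$. After the congruence that takes the mean to $I$, the inputs become
$$\begin{pmatrix}1/x&\mp1/2\\ \mp1/2&x(1/4+\sigma^2)\end{pmatrix}\qquad\text{and, twice,}\qquad\begin{pmatrix}1/x&0\\0&x/\sigma^2\end{pmatrix}.$$
For small $\sigma$, the first two matrices have eigenvalues $\lambda\approx1/x$ and $\sigma^2/\lambda$. Their leading eigenvectors make an angle $\phi\approx x$ with the first axis. The $(1,1)$ entry of K1 reads
$$\log\lambda+\log(1/x)=\sin^2\phi\,\log(\lambda^2/\sigma^2).$$
This forces $x\to0$ as $\sigma\to0$. It then gives $x^2\log(1/\sigma)\approx\log(1/x)$, so $x=\sigma^{o(1)}$.

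We may therefore take $|u|_\gamma^2=|w|^2+|y|^2$, and $\Delta=2-1-1=0$. Nevertheless $g_{11}\approx x\to0$, so (20) still applies and $\lambda_1\to\infty$. For four inputs, $\Delta=0$ does not imply (1). The logarithmic drift of $g$ resembles the behaviour of semistable objects in [10].

**Example 3: two levels.** Let $z=e^{\mathrm i\theta_1}$ and $f=2-2\cos\theta_2$. Define
$$|u|_{F_1}^2=|u_1-zu_2|^2+f|u|^2,\qquad |u|_{F_2}^2=|u_1|^2+f|u|^2 .$$
The coordinates $(u_1-zu_2,\,u_1)$ show that $g\approx\sqrt f\,I$. By Lemma 1,
$$T_{\mathbf n}(g)\lesssim I\otimes T_{n_2}(f)^{1/2},\qquad \mathbf n=(n_1,n_2).$$
The polynomials $u_1-zu_2$ and $u_1$ have the same coefficient of $z^0$. Both inputs dominate the squared norm of that coefficient, and hence so does their mean $G_{\mathbf n}$.

Take $u_2=0$. Let $u_1$ be independent of $z$ and lie in the span of the $j$ lowest eigenvectors of $T_{n_2}(f)$. On this space $G_{\mathbf n}\succeq I$, while $T_{\mathbf n}(g)\lesssim(j/n_2)I$. Thus
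$$\lambda_j\big(T_{\mathbf n}(g)^{-1}G_{\mathbf n}\big)\gtrsim n_2/j,\qquad 1\le j\le n_2.$$
So no bound on the number of outliers holds for two-level block symbols, even of degree one.

## 5. Conclusions

For unilevel block symbols with finitely many power-type singularities, the Karcher mean of the Toeplitz matrices is essentially spectrally equivalent to the Toeplitz matrix of the mean symbol. The orders of the eigenvalues of $g$ bound the number of outliers. The curvature defect (3) gives the polynomial order of their product. The following questions are not settled here.

- For $k\ge3$, determine the factor $n^{o(1)}$ in Theorem 1(b). This would give a necessary and sufficient condition for (1).
- Determine the orders of the individual outliers when $r>1$.
- For multilevel block symbols, find the growth of the number of outliers and an analogue of $\Delta$.
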